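\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\val}{val}
\newcommand{\R}{\mathbb R}

\begin{document}

\begin{center}
\LARGE\textbf{Vanishing Discount in Zero-Sum Queueing Games with Control, Stopping, and State-Dependent Discounting}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the value of a zero-sum game on an unbounded queue as its state-dependent discount factors tend to one. Both players control the queue and may stop the game. Action sets are finite, rewards and jumps are bounded, and the data are homogeneous at large queue lengths. No stability condition is imposed. We prove that, if a long queue can decrease by at most one per period, then the normalized value converges at every state. When both players can stop at every state, the unnormalized value converges as well. This extends the Bewley--Kohlberg convergence theorem to such queues. The bound on downward jumps is sharp: with jumps of size two, convergence fails for a single controller with two actions. We also give a birth--death game whose value converges but which has no uniform value.
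\end{abstract}

\section{Introduction}

When two parties influence the arrivals to and the service of a queue, their decisions are usually frequent relative to the time over which they discount payments. The discount factors are then close to one, and their exact size is seldom known. A discounted value is useful in this situation only if it settles down as the discount factors approach one. This paper asks whether it does. The question is delicate because the players decide whether the queue is stable. One of them may prefer an overloaded queue, and the outcome of their conflict may be a queue that is exactly critical.

We begin with the work on fixed discount factors. Shapley \cite{Shapley} proved that finite discounted games have a value. Ghosh and Mallikarjuna Rao \cite{GR} treat games in which both players control and stop, and Pal and Saha \cite{PS} treat a continuous-time version with a queueing application. Feng and Guo \cite{FG}, whose model is our starting point, allow state-dependent discount factors and unbounded rewards on a countable state space. They compute approximate equilibria when the two terminal rewards differ at only finitely many states, and apply this to a birth--death queue. Their discount factors are bounded away from one, and their error estimates degenerate as that bound approaches one.

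For finitely many states and actions, the behavior under vanishing discount is well understood. Bewley and Kohlberg \cite{BK} proved that the normalized value converges. Mertens and Neyman \cite{MN} proved that the limit is a uniform value, so that each player has a single strategy that is nearly optimal for all small discount rates. Bolte, Gaubert, and Vigeral \cite{BGV} extended these results to finite-state games whose Shapley operator is definable in an o-minimal structure. Results for infinitely many states require further hypotheses. In queueing, these are typically bounds on relative values or recurrence conditions, as in Sennott \cite{Sennott} and Altman, Hordijk, and Spieksma \cite{AHS}. Other results rest on precompactness \cite{Renault,LV}. Turn-based games with one counter have been analyzed without stability assumptions for termination objectives \cite{BBE,BBEK}. On the negative side, the discounted value may oscillate in games with compact action sets, as shown by Vigeral \cite{Vigeral}, and in games with a hidden state, as shown by Ziliotto \cite{Ziliotto}; see also Sorin and Vigeral \cite{SV}.

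These results leave open the case of a fully observed queue that has a finite description but no stability property. The finite-state theory cannot be applied through a large buffer, because the buffer limit and the discount limit do not commute (Theorem~\ref{t:uniform}(c)).

We consider discount factors $1-\lambda c(x)$ with $\lambda\downarrow0$, finite action sets, bounded rewards, bounded jumps, and data that are homogeneous at large queue lengths in the sense of Assumption~\ref{a:queue}. First, we prove that the value converges at every state if a long queue can decrease by at most one per period (Theorem~\ref{t:main}). The theorem covers the normalized criterion, and also the unnormalized criterion when both players can always stop. It allows simultaneous moves, batch arrivals, and an arbitrary finite stochastic game at small queue lengths. Second, we show that downward jumps of size two destroy convergence under both criteria, even for one controller with two actions (Theorem~\ref{t:counter} and Corollary~\ref{c:counter}). We compute the oscillation explicitly. Third, we show that the Mertens--Neyman theorem fails for birth--death games (Theorem~\ref{t:uniform}). To our knowledge, all three results are new. We do not treat unbounded holding costs or the limit of finite-horizon values.

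The use of semialgebraic and o-minimal geometry to obtain limits comes from \cite{BK,BGV}. Those arguments need a finite system of equations, whereas the Shapley equation of a queue is infinite. Our main step is to show that the tail of its solution follows a scalar differential equation, simultaneously on all spatial scales. Integrating this equation gives a definable boundary condition, with which a finite system reproduces the value up to an error that is uniform for small $\lambda$.

Section~\ref{s:model} describes the model. Section~\ref{s:prelim} states the assumptions and reduces the tail of the Shapley equation to a map of the real line. Section~\ref{s:main} proves convergence. Sections~\ref{s:counter} and~\ref{s:uniform} contain the two counterexamples.

\section{Problem formulation}\label{s:model}

The state space is $X=\{0,1,2,\ldots\}$, and $D\subset X$ is a finite set of failure states. At $x\in D^c:=X\setminus D$, players 1 and 2 have finite action sets $A(x)$ and $B(x)$, and the transition law $p(\cdot\mid x,a,b)$ has finite support. The discount factor is
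\[
\alpha_\lambda(x):=1-\lambda c(x),\qquad c(x)\in(0,1],\quad\lambda\in(0,1).
\]
In each period in which the game continues, player 2 pays player 1
\[
r_\lambda(x,a,b):=r(x,a,b)+\lambda c(x)f(x,a,b).
\]
Player $i$ may stop the game at $x$, in which case player 1 receives $g_i(x)$. Player 1 has priority if both stop. We write $g_1(x)=-\infty$ or $g_2(x)=+\infty$ when the player concerned is not allowed to stop at $x$. The game also ends, with no payment, at the first time $\sigma_D$ at which the state belongs to $D$.

A strategy of player $i$ is a pair $s^i=(\pi^i,\theta^i)$, where $\pi^i$ is a randomized history-dependent control policy and $\theta^i$ is an allowed stopping time. Put $\Gamma_t:=\prod_{n<t}\alpha_\lambda(X_n)$. The criterion, which player 1 maximizes and player 2 minimizes, is
\begin{align}
J_\lambda(x,s^1,s^2):=E_x^{\pi^1,\pi^2}\Big[&\sum_{t<\theta^1\wedge\theta^2\wedge\sigma_D}\Gamma_t\,r_\lambda(X_t,A_t,B_t)
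+\Gamma_{\theta^1}g_1(X_{\theta^1})I_{\{\theta^1\le\theta^2,\ \theta^1<\sigma_D\}}\notag\\
&+\Gamma_{\theta^2}g_2(X_{\theta^2})I_{\{\theta^2<\theta^1,\ \theta^2<\sigma_D\}}\Big].
\end{align}
For $f=0$, this is the \emph{unnormalized criterion} of \cite{FG}. For $r=0$, it is the \emph{normalized criterion}. In particular, $r=0$ and $c=1$ give the usual average $\lambda\sum_t(1-\lambda)^tf(X_t,A_t,B_t)$, with a terminal reward acting as an absorbing payoff.

Throughout, $\inf c>0$, and $r$, $f$, and the finite values of $g_1,g_2$ are bounded. The game then has a value $J_\lambda$, which is the unique bounded fixed point of the Shapley operator $\mathbb T_\lambda$ given by $\mathbb T_\lambda u=0$ on $D$ and
\begin{equation}\label{e:shapley}
\mathbb T_\lambda u(x):=\max\Big\{g_1(x),\min\Big\{g_2(x),\val_{a,b}\Big[r_\lambda(x,a,b)+\alpha_\lambda(x)\sum_yp(y\mid x,a,b)u(y)\Big]\Big\}\Big\}
\end{equation}
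on $D^c$. Here $\val$ is the value of a matrix game in mixed actions. This follows from \cite[Theorems 3.4 and 4.2]{FG}, because for fixed $\lambda$ the infinite terminal rewards may be replaced by finite ones of large modulus. The operator $\mathbb T_\lambda$ is a monotone contraction in the supremum norm $\|\cdot\|$. Hence a bounded $u$ with $\mathbb T_\lambda u\le u$ satisfies $J_\lambda\le u$, and the same holds with both inequalities reversed.

\begin{definition}
The game has a \emph{limit value} if $\lim_{\lambda\downarrow0}J_\lambda(x)$ exists for every $x\in X$.
\end{definition}

\begin{definition}\label{d:uniform}
A number $v$ is the \emph{uniform value} at $x$ if, for every $\varepsilon>0$, there are strategies $s^1_\varepsilon,s^2_\varepsilon$ such that, for all sufficiently small $\lambda$,
\[
\inf_{s^2}J_\lambda(x,s^1_\varepsilon,s^2)\ge v-\varepsilon,\qquad
\sup_{s^1}J_\lambda(x,s^1,s^2_\varepsilon)\le v+\varepsilon.
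\]
\end{definition}

A uniform value equals $\lim_{\lambda\downarrow0}J_\lambda(x)$. When $r=0$ and $c=1$, the usual definition by long finite horizons implies Definition~\ref{d:uniform}, by Abel summation.

\section{Preliminaries}\label{s:prelim}

The first assumption says that the game is played on a queue.

\begin{assumption}\label{a:queue}
There are integers $N,K\ge1$, with $D\subset\{0,\ldots,N-1\}$, such that the following hold.
\begin{itemize}
\item[(a)] For $x\ge N$, the sets $A(x),B(x)$, the reward $r(x,a,b)$, and the jump law $q(j\mid a,b):=p(x+j\mid x,a,b)$ do not depend on $x$.
\item[(b)] Each $q(\cdot\mid a,b)$ is supported on $\{-1,0,1,\ldots,K\}$.
\item[(c)] As $x\to\infty$, $c(x)\to c_\infty>0$ and each $f(x,a,b)$ has a finite limit. Each $g_i(x)$ either has a finite limit or is infinite for all large $x$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a:bounded}
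$M:=\sup_\lambda\|J_\lambda\|<\infty$.
\end{assumption}

\begin{remark}
Assumption~\ref{a:bounded} holds in the two cases of main interest. If $r=0$, then $\mathbb T_\lambda$ preserves the bound $\|u\|\le M'$ whenever $M'$ dominates $|f|$ and the finite values of $|g_1|,|g_2|$. If both players can stop at every state of $D^c$, then $g_1\le J_\lambda\le\max\{g_1,g_2\}$ there. Neither case restricts the drift of the queue.
\end{remark}

We first remove the asymptotic dependence on $x$ that Assumption~\ref{a:queue}(c) permits.

\begin{lemma}\label{l:reduce}
Let Assumptions~\ref{a:queue} and~\ref{a:bounded} hold. For large $n$, let $J^{(n)}_\lambda$ be the value obtained by replacing $c,f,g_1,g_2$ with their limits at all states $x\ge n$. Then $\sup_\lambda\|J^{(n)}_\lambda-J_\lambda\|\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Given $\varepsilon>0$, take $n$ so large that the replacement changes $f,g_1,g_2$ by at most $\varepsilon$ and $c$ by at most $\varepsilon c_\infty$. Put $C:=1+\|f\|+M$. For $u=J_\lambda$, an entry of the matrix in \eqref{e:shapley} is $r+PJ_\lambda+\lambda c(f-PJ_\lambda)$, where $P$ denotes expectation over the next state. At $x\ge n$, the replacement changes this entry by at most $\lambda c_\infty C\varepsilon$. Adding $C\varepsilon$ to $u$ raises the new entry by $(1-\lambda c_\infty)C\varepsilon$. The operator is unchanged at $x<n$. Therefore the new operator satisfies
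\[
\mathbb T^{(n)}_\lambda(J_\lambda+C\varepsilon)\le J_\lambda+C\varepsilon,
\]
which gives $J_\lambda^{(n)}\le J_\lambda+C\varepsilon$. The lower bound is symmetric.
\end{proof}

It therefore suffices to prove convergence for the modified games, which also satisfy Assumption~\ref{a:bounded}. Until the end of Section~\ref{s:main}, we assume that all data are independent of $x$ for $x\ge N$. After rescaling $\lambda$ and $c$, we also assume that $c_\infty=1$, and we take $\lambda$ in a small interval $(0,\lambda_*)$. For $x\ge N$, the Shapley equation becomes
\[
J_\lambda(x)=T_\lambda\bigl(J_\lambda(x-1),J_\lambda(x),\ldots,J_\lambda(x+K)\bigr).
\]
The function $T_\lambda:\R^{K+2}\to\R$ is nondecreasing in each coordinate and satisfies
\begin{equation}\label{e:shift}
T_\lambda(z+s\mathbf 1)\le T_\lambda(z)+(1-\lambda)s,\qquad s\ge0.
\end{equation}
In particular, it is $(1-\lambda)$-Lipschitz. Hence, for each $y\in\R$, there is a unique bounded sequence $(z_n)_{n\ge0}$ such that
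\begin{equation}\label{e:tail}
z_0=y,\qquad z_n=T_\lambda(z_{n-1},\ldots,z_{n+K}),\quad n\ge1.
\end{equation}
Define
\[
\varphi_\lambda(y):=z_1,\qquad h_\lambda(y):=\varphi_\lambda(y)-y.
\]
The next lemma is a nonlinear form of the busy-period decomposition. It is where the bound on downward jumps enters.

\begin{lemma}\label{l:phi}
The following statements hold.
\begin{itemize}
\item[(a)] The solution of \eqref{e:tail} is $z_n=\varphi_\lambda^n(y)$. In particular,
\begin{equation}\label{e:functional}
T_\lambda\bigl(y,\varphi_\lambda(y),\ldots,\varphi_\lambda^{K+1}(y)\bigr)=\varphi_\lambda(y).
\end{equation}
\item[(b)] For $y\le y'$, one has $0\le\varphi_\lambda(y')-\varphi_\lambda(y)\le(1-\lambda)(y'-y)$. Thus $h_\lambda$ is a decreasing bijection of $\R$ with difference quotients in $[-1,-\lambda]$.
\item[(c)] The unique zero $w_\lambda$ of $h_\lambda$ satisfies $|w_\lambda|\le M$. For $x\ge N-1$,
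\[
J_\lambda(x+1)-J_\lambda(x)=h_\lambda(J_\lambda(x)),\qquad |J_\lambda(x+1)-J_\lambda(x)|\le\frac{2M}{x-N+2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The shifted sequence $(z_{n+1})$ solves \eqref{e:tail} with initial value $z_1$. The claim follows from uniqueness.

(b) Let $z,z'$ be the solutions for $y,y'$. Monotonicity and \eqref{e:shift} give $z_n\le z'_n\le z_n+y'-y$ for all $n$. Applying \eqref{e:shift} once more at $n=1$ gives the claim.

(c) The sequence $(J_\lambda(N-1+n))_{n\ge0}$ solves \eqref{e:tail}, so it is an orbit of $\varphi_\lambda$. By (b), it converges to $w_\lambda$, and its increments have constant sign and nonincreasing modulus. The sum of these moduli is at most $2M$.
\end{proof}

We close the section by recalling the facts from real geometry that we need. A set is semialgebraic if it is described by finitely many polynomial equations and inequalities with real coefficients. A function is semialgebraic if its graph is.

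\begin{itemize}
\item[(G1)] Semialgebraic sets are closed under first-order definitions. A positive semialgebraic function of $\lambda$ is asymptotic to $C\lambda^a$ as $\lambda\downarrow0$, with $C>0$ and $a\in\mathbb Q$ \cite{BCR}.
\item[(G2)] If $k(\lambda,t)$ is semialgebraic, there are semialgebraic functions $0=b_0(\lambda)<\cdots<b_m(\lambda)=1$, defined for small $\lambda$, such that $k(\lambda,\cdot)$ is continuous and monotone on each interval $(b_i(\lambda),b_{i+1}(\lambda))$. A semialgebraic equivalence relation has a semialgebraic set of representatives, and a countable semialgebraic set is finite \cite[Chapters 3 and 6]{vdD}.
\item[(G3)] Call a set \emph{definable} if it is definable in the structure $\R_{\mathrm{an},\exp}$. Definable sets include the semialgebraic sets and are closed under first-order definitions. This structure is o-minimal \cite{vdDM}, so a bounded definable function of $\lambda$ has a limit as $\lambda\downarrow0$.
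\item[(G4)] In a semialgebraic family of bounded subsets of $\R^2$, the area is a definable function of the parameters \cite{CLR}.
\end{itemize}
By (G1), $T_\lambda(z)$ and each coordinate of $\mathbb T_\lambda u$ are semialgebraic jointly in $\lambda$ and their arguments.

\section{The existence of the limit value}\label{s:main}

The tail affects the rest of the game only through $h_\lambda$. A small additive error in $h_\lambda$ is not acceptable, because it is incurred on every visit to the tail. A small additive error in the inverse function
\[
\xi_\lambda:=h_\lambda^{-1}
\]
turns out to be harmless. We therefore approximate $\xi_\lambda$ near zero. Note that $\xi_\lambda$ is continuous and decreasing, with $\xi_\lambda(0)=w_\lambda$.

\subsection{A differential equation for the tail}

If $h_\lambda(y)=t$ and $h_\lambda$ were affine with slope $-\kappa$, the orbit of $y$ would be
\[
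E_j(y,t,\kappa):=y+t\sum_{i=0}^{j}(1-\kappa)^i,\qquad j=-1,0,\ldots,K,
\]
where $E_{-1}=y$ and $E_0=y+t$. For $t>0$ and $\kappa\in[0,1]$, the defect of this orbit in \eqref{e:functional} is
\[
F_\lambda(y,t,\kappa):=T_\lambda(E_{-1},\ldots,E_K)-y-t.
\]
The function $F_\lambda$ is continuous and nonincreasing in $\kappa$. By \eqref{e:shift}, it is strictly decreasing in $y$. Define
\begin{equation}
k_\lambda(y,t):=\max\bigl(\{\lambda\}\cup\{\kappa\in[\lambda,1]:F_\lambda(y,t,\kappa)\ge0\}\bigr).
\end{equation}
This function takes values in $[\lambda,1]$, is nonincreasing in $y$, and is semialgebraic in $(\lambda,y,t)$. We show that $\xi_\lambda$ approximately solves $\xi'(t)=-1/k_\lambda(\xi(t),t)$. The proof compares $h_\lambda$ with touching lines, as is customary for monotone schemes \cite{BS}. The error terms below do not depend on $\kappa$ or $\lambda$, which is essential later.

\begin{lemma}\label{l:local}
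Let $0<s<t\le2s$, $y\in\R$, and $\kappa>0$.
\begin{itemize}
\item[(a)] If $\xi_\lambda(t)\ge y$ and $k_\lambda(y,\cdot)\le\kappa$ on $(s,t)$, then
$\xi_\lambda(s)-\xi_\lambda(t)\ge(t-s)/\kappa-2K^2t$.
\item[(b)] If $\xi_\lambda(s)\le y$ and $k_\lambda(y,\cdot)\ge\kappa$ on $(s,t)$, then
$\xi_\lambda(s)-\xi_\lambda(t)\le(t-s)/\kappa+Kt$.
\end{itemize}
\end{lemma}

\begin{proof}
We omit the subscript $\lambda$. By shrinking the interval and using the continuity of $\xi$, we may assume that the bounds on $k$ hold on $[s,t]$, and that $\xi(s)<y$ in (b). Put $I:=[\xi(t),\xi(s)]$, so that $s\le h\le t$ on $I$.

Let $z\in I$, $d:=h(z)$, and $\kappa\le1$. By Lemma~\ref{l:phi}(b), the increments $h(\varphi^i(z))$ are nonnegative and nonincreasing in $i$. Hence $\varphi^j(z)\in[z,z+Kd]$ for $0\le j\le K$. If $h(z')\le d-\kappa(z'-z)$ on this interval, then
\[
\varphi^{j+1}(z)-z\le d+(1-\kappa)(\varphi^j(z)-z),
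\]
and induction gives $\varphi^{j+1}(z)\le E_j(z,d,\kappa)$ for $j\le K$. The same argument applies with the inequalities reversed. By \eqref{e:functional} and the monotonicity of $T$,
\begin{align}
h(z')+\kappa z'\le d+\kappa z\ \text{ for all }z'\in[z,z+Kd]&\quad\Longrightarrow\quad F(z,d,\kappa)\ge0,\label{e:above}\\
h(z')+\kappa z'\ge d+\kappa z\ \text{ for all }z'\in[z,z+Kd]&\quad\Longrightarrow\quad F(z,d,\kappa)\le0.\label{e:below}
\end{align}

(a) If $\kappa\ge1$, the claim follows from Lemma~\ref{l:phi}(b). Otherwise, by increasing $\kappa$ slightly and passing to the limit, we may assume that $k(y,\cdot)<\kappa<1$ on $[s,t]$. Every $z\in I$ satisfies $z\ge y$, so
\begin{equation}\label{e:negative}
F(z,h(z),\kappa)<0,\qquad z\in I.
\end{equation}
Suppose that $h(\varphi(z))\le(1-\kappa)^Kh(z)$ for some $z\in I$. Then $h(\varphi^i(z))\le(1-\kappa)^ih(z)$ for $0\le i\le K$. Summing gives $\varphi^{j+1}(z)\le E_j(z,h(z),\kappa)$ for $j\le K$, and hence $F(z,h(z),\kappa)\ge0$, contrary to \eqref{e:negative}. Consequently,
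\begin{equation}\label{e:onestep}
h(z)-h(\varphi(z))\le K\kappa t,\qquad z\in I.
\end{equation}
Let $z^*$ maximize $h(z)+\kappa z$ on $I$. By \eqref{e:above} and \eqref{e:negative}, $\xi(s)-z^*<Kt\le2Ks$. While the orbit of $z^*$ is in $I$, it advances by at least $s$ per step. It therefore reaches $[\xi(s),\infty)$, where $h\le s$, within $2K$ steps. By \eqref{e:onestep}, $h(z^*)\le s+2K^2\kappa t$. Thus
\[
t+\kappa\xi(t)\le h(z^*)+\kappa z^*\le s+2K^2\kappa t+\kappa\xi(s),
\]
which proves (a).

(b) If $\kappa\le\lambda$, the claim follows from Lemma~\ref{l:phi}(b). Otherwise $\kappa\in(\lambda,1]$ and $F(y,d,\kappa)\ge0$ for $d\in[s,t]$. Every $z\in I$ satisfies $z<y$, so $F(z,h(z),\kappa)>0$ on $I$. Let $z_*$ minimize $h(z)+\kappa z$ on $I$. By \eqref{e:below}, $\xi(s)-z_*<Kt$. Thus
\[
t+\kappa\xi(t)\ge h(z_*)+\kappa z_*\ge s+\kappa(\xi(s)-Kt).\qedhere
\]
\end{proof}

To add these estimates, we need a partition on whose intervals $k_\lambda(y,\cdot)$ is almost constant and whose endpoints have a small sum.

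\begin{lemma}\label{l:partition}
Let $k:(0,\lambda_*)\times(0,\infty)\to\R$ be semialgebraic, with $\lambda\le k(\lambda,t)\le1$, and let $\delta>0$. There is $\eta>0$ such that, for every sufficiently small $\lambda$, some sequence $\eta=t_0>t_1>\cdots$ satisfies
\[
t_i\le2t_{i+1},\qquad\sum_it_i\le\delta,\qquad
\sup_{(t_{i+1},t_i)}k(\lambda,\cdot)\le(1+\delta)\inf_{(t_{i+1},t_i)}k(\lambda,\cdot).
\]
\end{lemma}

\begin{proof}
Take the functions $b_0,\ldots,b_m$ from (G2). Each has a limit as $\lambda\downarrow0$. Choose $\eta_1>0$ smaller than all the positive limits. For fixed $t\in(0,\eta_1)$, the function $k(\lambda,\cdot)$ is then monotone on $[t,\eta_1]$ for small $\lambda$.

By (G1), $k(\lambda,t)\sim C(t)\lambda^{a(t)}$ with $a(t)$ rational. The relation $a(s)=a(t)$ says that $k(\lambda,s)/k(\lambda,t)$ is bounded above and away from zero for small $\lambda$, so it is semialgebraic. It has countably many classes, and therefore finitely many by (G2). Hence $a$ is constant on some interval $(0,\eta_0]$ with $\eta_0\le\eta_1$. For $t<\eta_0$, put
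\[
R(\lambda,t):=\sup_{[t,\eta_0]}k(\lambda,\cdot)\Big/\inf_{[t,\eta_0]}k(\lambda,\cdot).
\]
For fixed $t$ and small $\lambda$, both extrema are attained at the endpoints. Since $a(t)=a(\eta_0)$, the ratio $R(\lambda,t)$ has a finite limit $R_0(t)\ge1$. The functions $R_0$ and
\[
\lambda_0(t):=\sup\{\lambda'\le\lambda_*:R(\lambda,t)\le2R_0(t)\text{ for all }\lambda<\lambda'\}
\]
are positive and semialgebraic. By (G1), there are $n\ge1$ and $\eta_2\in(0,\eta_0)$ such that $2R_0(t)\le t^{-n}$ and $\lambda_0(t)>t^n$ for $t\le\eta_2$. Thus $R(\lambda,t)\le t^{-n}$ when $\lambda\le t^n$. When $\lambda>t^n$, we have $R(\lambda,t)\le1/\lambda<t^{-n}$. Therefore
\begin{equation}\label{e:ratio}
R(\lambda,t)\le t^{-n}\qquad\text{for all }\lambda\text{ and all }t\le\eta_2.
\end{equation}

Let $\eta\le\eta_2$. Divide $(0,\eta]$ into the intervals $(t,2t]$, where $t=2^{-j}\eta$ and $j\ge1$. The points $b_i(\lambda)$ split each of them into at most $m$ intervals of continuity and monotonicity. By \eqref{e:ratio}, each of these splits into at most $1+n\log(1/t)/\log(1+\delta)$ intervals in whose interiors $k(\lambda,\cdot)$ varies by a factor of at most $1+\delta$. The sum of all endpoints is $O(\eta\log(1/\eta))$, uniformly in small $\lambda$. It is at most $\delta$ if $\eta$ is small.
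\end{proof}

\begin{lemma}\label{l:integral}
Fix $y\in\R$ and $\delta\in(0,1)$. There is $\eta>0$ such that the following hold for all sufficiently small $\lambda$ and all $0\le s\le t\le\eta$, where $\Lambda:=\int_s^tdu/k_\lambda(y,u)$.
\begin{itemize}
\item[(a)] If $\xi_\lambda(t)\ge y$, then $\xi_\lambda(s)-\xi_\lambda(t)\ge(1-\delta)\Lambda-\delta$.
\item[(b)] If $\xi_\lambda(s)\le y$, then $\xi_\lambda(s)-\xi_\lambda(t)\le(1+\delta)\Lambda+\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:partition} to $k_\lambda(y,\cdot)$, with $\delta/(2K^2)$ in place of $\delta$, and intersect the resulting intervals with $(s,t)$. On each piece, apply Lemma~\ref{l:local}, taking for $\kappa$ the supremum of $k_\lambda(y,\cdot)$ in case (a) and its infimum in case (b). The length of the piece divided by $\kappa$ is within a factor $1+\delta$ of the integral over the piece. The additive errors sum to at most $2K^2\sum_it_i\le\delta$. Summing over the pieces, and using the continuity of $\xi_\lambda$ when $s=0$, gives the result.
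\end{proof}

\subsection{A finite system for the value}

We now integrate the differential equation, freezing the variable $y$ on a finite grid.

\begin{proposition}\label{p:boundary}
For every $\varepsilon\in(0,1)$, there are $\eta>0$ and nonincreasing functions $Y_\lambda:\R\to\R$ such that $Y_\lambda(t)$ is definable in $(\lambda,t)$ and, for all sufficiently small $\lambda$,
\begin{equation}\label{e:boundary}
|y-Y_\lambda(h_\lambda(y))|\le4\varepsilon\qquad\text{whenever }|y|\le M\text{ and }|h_\lambda(y)|\le\eta.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{e:functional}, $w_\lambda$ is the unique solution of $w=T_\lambda(w,\ldots,w)$. It is semialgebraic and bounded, so it has a limit $w_0$. Put $y_i:=w_0-i\varepsilon$, choose $m\ge1$ with $y_m+2\varepsilon<-M$, and put $\delta:=\varepsilon/(2m)$. Choose $\eta$ so that Lemma~\ref{l:integral} applies to all of $y_0,\ldots,y_{m-1}$. Define $0=\tau_0<\tau_1<\cdots<\tau_m$ by
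\begin{equation}
\int_{\tau_i}^{\tau_{i+1}}\frac{du}{k_\lambda(y_i,u)}=\varepsilon,\qquad 0\le i<m.
\end{equation}
These numbers exist and are unique because the integrands lie in $[1,1/\lambda]$. By (G4) and (G3), they are definable functions of $\lambda$. Set
\[
Y_\lambda(t):=y_i\quad\text{for }\tau_i\le t<\tau_{i+1},\qquad Y_\lambda(t):=y_m\quad\text{for }t\ge\tau_m.
\]

Let $i<m$ and $\tau_i\le t\le\min\{\tau_{i+1},\eta\}$. We claim that
\begin{equation}\label{e:lower}
\xi_\lambda(t)\ge\min\{\xi_\lambda(\tau_i),y_i\}-\varepsilon-2\delta.
\end{equation}
This is clear if $\xi_\lambda(t)\ge y_i$. Otherwise, apply Lemma~\ref{l:integral}(b) from the first $s\ge\tau_i$ with $\xi_\lambda(s)\le y_i$. At this point $\xi_\lambda(s)=\min\{\xi_\lambda(\tau_i),y_i\}$, and $\Lambda\le\varepsilon$. Similarly, if $\tau_{i+1}\le\eta$, Lemma~\ref{l:integral}(a) gives
\[
\xi_\lambda(\tau_{i+1})\le\max\{y_i,\ \xi_\lambda(\tau_i)-\varepsilon+2\delta\}.
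\]
The errors $e_i:=\xi_\lambda(\tau_i)-y_i$ therefore satisfy
\[
\min\{e_i,0\}-2\delta\le e_{i+1}\le\max\{\varepsilon,e_i+2\delta\}\qquad\text{if }\tau_{i+1}\le\eta.
\]
For small $\lambda$, we have $|e_0|=|w_\lambda-w_0|\le\varepsilon$. Hence $|e_i|\le\varepsilon+2i\delta\le2\varepsilon$ whenever $\tau_i\le\eta$.

Now let $|y|\le M$ and $t:=h_\lambda(y)\in[0,\eta]$. If $t\ge\tau_m$, then $y=\xi_\lambda(t)\le y_m+2\varepsilon<-M$, which is impossible. Thus $\tau_i\le t<\tau_{i+1}$ for some $i<m$. The monotonicity of $\xi_\lambda$ and \eqref{e:lower} give $y_i-4\varepsilon\le y\le y_i+2\varepsilon$. This proves \eqref{e:boundary} when $h_\lambda(y)\ge0$.

For negative increments, apply the same construction to the operator $z\mapsto-T_\lambda(-z)$. It is monotone, semialgebraic, and satisfies \eqref{e:shift}. Its increment function is $y\mapsto-h_\lambda(-y)$, whose zero is $-w_\lambda$. We obtain a nonincreasing function $\widetilde Y_\lambda\le-w_0$ on $[0,\infty)$. Set $Y_\lambda(t):=-\widetilde Y_\lambda(-t)\ge w_0$ for $t<0$, and take the smaller of the two values of $\eta$. The resulting function is nonincreasing on $\R$ and satisfies \eqref{e:boundary}.
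\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:queue} and~\ref{a:bounded}, the game has a limit value. In particular, Assumption~\ref{a:queue} alone implies that $J_\lambda(x)$ converges for every $x$ in each of the following cases.
\begin{itemize}
\item[(a)] The criterion is normalized, that is, $r=0$.
\item[(b)] Both players can stop at every state of $D^c$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{l:reduce}, we may work with homogeneous tail data, as above. Fix $x_0\in X$ and $\varepsilon\in(0,1)$, and take $\eta$ and $Y_\lambda$ from Proposition~\ref{p:boundary}. Choose $L\ge\max\{N,x_0\}$ such that all transitions from $\{0,\ldots,L\}$ lead into $\{0,\ldots,L+K\}$ and
\[
\frac{2M}{L-N+2}\le\min\{\eta,\varepsilon\}.
\]
The integer $L$ does not depend on $\lambda$. Write $\nabla u(x):=u(x+1)-u(x)$. Let $S_\lambda$ be the set of vectors $u\in\R^{\{0,\ldots,L+K\}}$ such that
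\begin{equation}\label{e:finite}
\begin{cases}
u(x)=\mathbb T_\lambda u(x),&0\le x\le L,\\
|\nabla u(x)|\le\varepsilon\ \text{ and }\ |u(x)-Y_\lambda(\nabla u(x))|\le4\varepsilon,&L\le x<L+K.
\end{cases}
\end{equation}
The family $(S_\lambda)$ is definable. By Lemma~\ref{l:phi}(c) and \eqref{e:boundary}, $S_\lambda$ contains the restriction of $J_\lambda$ for all small $\lambda$.

We next bound the diameter of $S_\lambda$. Let $u,u'\in S_\lambda$, and suppose that $\Delta:=\max(u-u')>0$. For $x\le L$, the first line of \eqref{e:finite} gives $u(x)-u'(x)\le\alpha_\lambda(x)\Delta<\Delta$. The maximum is therefore attained at a point $x+1$ with $L\le x<L+K$. Then $\nabla u(x)\ge\nabla u'(x)$. Since $Y_\lambda$ is nonincreasing, the second line of \eqref{e:finite} gives $u(x)-u'(x)\le8\varepsilon$. Hence
\[
\Delta=u(x)-u'(x)+\nabla u(x)-\nabla u'(x)\le10\varepsilon.
\]

It follows that $G(\lambda):=\sup\{u(x_0):u\in S_\lambda\}$ satisfies $J_\lambda(x_0)\le G(\lambda)\le J_\lambda(x_0)+10\varepsilon$ for small $\lambda$. The function $G$ is bounded and definable, so it converges by (G3). Thus
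\[
\limsup_{\lambda\downarrow0}J_\lambda(x_0)-\liminf_{\lambda\downarrow0}J_\lambda(x_0)\le10\varepsilon.
\]
Since $\varepsilon$ is arbitrary, the limit exists. Cases (a) and (b) follow from the remark after Assumption~\ref{a:bounded}.
\end{proof}

\begin{remark}
If the states $x\ge N$ cannot be reached from the others, Theorem~\ref{t:main}(a) reduces to the convergence of the discounted value of a finite stochastic game \cite{BK}. Compared with \cite{Sennott,AHS}, the theorem needs neither recurrence nor bounds on relative values, but it requires bounded rewards and a homogeneous tail. In case (b), the terminal rewards may differ at every state, so the game need not reduce to finitely many states as in \cite[Section 5]{FG}.
\end{remark}

\section{A queue with batch services and no limit value}\label{s:counter}

This section shows that the lower bound $-1$ in Assumption~\ref{a:queue}(b) cannot be replaced by $-2$.

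Consider a server that processes tasks in pairs and fails if exactly one task is present, so that $D=\{1\}$. Only player 1 has a choice of actions, and neither player can stop. From state $0$, the queue moves to state $2$. At $x\ge2$, player 1 chooses between two arrival regimes, whose transition operators are
\begin{equation}\label{e:example}
P_0U(x)=\tfrac34U(x-2)+\tfrac14U(x+2),\qquad
P_1U(x)=\tfrac13U(x-2)+\tfrac23U(x+1).
\end{equation}
We take $c=1$, $r=0$, and $f(x)=I_{\{x\ge2\}}$. Thus player 1 maximizes the discounted fraction of time during which the server is busy. Every part of Assumptions~\ref{a:queue} and~\ref{a:bounded} holds, except that the queue can decrease by two.

Action 0 has negative drift and preserves parity, so it is safe at even states. Action 1 has zero drift and can produce a very long busy period, but it risks failure. Reaching $2m$ with action 0 takes time of order $3^m$, and using action 1 from there carries a risk of order $3^{-m}$ per attempt. The best choice has $3^{-m}$ of order $\sqrt\lambda$, and the value oscillates because $m$ is an integer. A discrete trade-off of this kind between delay and risk is the mechanism of Ziliotto's example \cite{Ziliotto}; see also \cite{SV}. Here the zero-drift excursions take the place of the second player.

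Let $\tau_*\approx0.1003$ be the positive root of $216\tau^2+88\tau-11=0$.

\begin{theorem}\label{t:counter}
In the model \eqref{e:example}, let $\tau\in(\tau_*,3\tau_*)$ and $\lambda_m:=9^{-m}\tau^{-2}$. Then
\[
\lim_{m\to\infty}J_{\lambda_m}(0)=\frac{22+72\tau}{33+72\tau+72\tau^2}.
\]
In particular, $J_\lambda(0)\to270/377$ along $\lambda=9^{-m}$, whereas $J_\lambda(0)\to34/47$ along $\lambda=4\cdot9^{-m}$. Hence there is no limit value.
\end{theorem}

\begin{proof}
Write $\lambda=\lambda_m$, $\alpha=1-\lambda$, and $s=\sqrt\lambda$. Then $3^{-m}=\tau s$ and $\lambda m=o(s)$. All error terms below refer to $m\to\infty$ and are uniform in the state. The function $1-J_\lambda$ is the unique bounded solution of
\begin{equation}\label{e:cost}
U(0)=\lambda+\alpha U(2),\qquad U(1)=1,\qquad U(x)=\alpha\min_{a\in\{0,1\}}P_aU(x),\quad x\ge2.
\end{equation}
We construct an approximate solution. Put
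\[
u:=\frac{11+72\tau^2}{33+72\tau+72\tau^2},\qquad\beta:=(1-u)\tau,\qquad\gamma_0:=\frac{36}{11}(u-\beta).
\]
Direct calculation gives
\begin{equation}\label{e:identities}
1-3u=2\tau\gamma_0,\qquad\frac u4<\beta<\frac{3u}4.
\end{equation}
Indeed, $\beta/u=\tau(22+72\tau)/(11+72\tau^2)$, and the two inequalities are equivalent to $\tau>\tau_*$ and $\tau<3\tau_*$.

\emph{Step 1: Construction.} Let $\theta\in(0,1)$ solve $\alpha(\frac13\theta^{-2}+\frac23\theta)=1$. Then $\theta=1-s+O(s^2)$. For parameters $\gamma,\nu,\zeta$, define
\begin{align*}
U^{\rm e}(n)&:=u-2\lambda un-s\gamma3^{n-m},\\
U^{\rm o}(n)&:=u-\lambda u\bigl(2n+\tfrac52\bigr)-\tfrac94s\gamma3^{n-m}+(1-u)(\alpha/3)^n,\\
U^+(x)&:=(u+s\nu)\theta^{x-2m}-s\zeta(-2)^{2m-x}.
\end{align*}
We impose the matching conditions
\[
U^+(2m)=U^{\rm e}(m),\qquad U^+(2m-1)=U^{\rm o}(m-1),\qquad U^+(2m-2)=U^{\rm e}(m-1).
\]
After subtracting $u$ and dividing by $s$, these form a linear system that converges to
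\[
\nu-\zeta+\gamma=0,\qquad\nu+2\zeta+\tfrac34\gamma=3\beta-u,\qquad\nu-4\zeta+\tfrac13\gamma=-2u.
\]
The limiting system is nonsingular. Hence the matching conditions have a solution for large $m$, with $\nu$ bounded,
\[
\gamma\to\gamma_0>0,\qquad\text{and}\qquad\zeta\to\zeta_0:=\frac{24\beta-2u}{33}.
\]
Define a bounded function $U$ by $U(2n):=U^{\rm e}(n)$ for $0\le n\le m$, by $U(2n+1):=U^{\rm o}(n)$ for $0\le n<m$, and by $U(x):=U^+(x)$ for $x\ge2m-2$. The definitions agree where they overlap. Put $\mathcal R_a:=\alpha P_aU-U$.

\emph{Step 2: One action has residual $O(\lambda s)$.} For $1\le n<m$,
\[
P_0U(2n)=U(2n)+\lambda u,\qquad U(2n)=u+O(s).
\]
Hence $\mathcal R_0(2n)=O(\lambda s)$. Next, let $\bar U^{\rm o}$ denote $U^{\rm o}$ without its last term. Then
\[
\tfrac23U^{\rm e}(n+1)+\tfrac13\bar U^{\rm o}(n-1)=\bar U^{\rm o}(n)+\lambda u,\qquad\bar U^{\rm o}(n)=u+O(s).
\]
The last term of $U^{\rm o}$ contributes nothing to $\mathcal R_1(2n+1)$. Hence $\mathcal R_1(2n+1)=O(\lambda s)$ for $1\le n<m$. Finally, the function $\theta^x$ is fixed by $\alpha P_1$, and $(-2)^{-x}$ is fixed by $P_1$. Therefore
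\begin{equation}\label{e:outer}
\alpha P_1U^+(x)-U^+(x)=O(\lambda s),\qquad x\ge2m-1,
\end{equation}
and $\mathcal R_1(x)=O(\lambda s)$ for $x\ge2m$.

\emph{Step 3: The other action is no better.} For $1\le n<m$, we have $\alpha^n=1+o(1)$ and
\[
\mathcal R_1(2n)=\tfrac23s\beta\alpha^{n+1}3^{m-n}-\tfrac{11}{18}s\gamma3^{n-m}+O(\lambda)
\ge s\bigl[\tfrac23(4\beta-u)+o(1)\bigr]>0,
\]
by \eqref{e:identities}. For $1\le n\le m-2$,
\[
\mathcal R_0(2n+1)=\bigl(\tfrac43+o(1)\bigr)s\beta3^{m-n}+O(\lambda)>0.
\]
It remains to consider $x\ge2m-1$. Comparing $\mathcal R_1(2m-1)=O(\lambda s)$ with \eqref{e:outer} gives $U(2m-3)=U^+(2m-3)+O(\lambda s)$. Thus, for $x\ge2m-1$,
\[
\mathcal R_0(x)=s\Bigl[(u+o(1))\theta^{x-2m}-\bigl(\tfrac{33}{16}\zeta_0+o(1)\bigr)(-2)^{2m-x}\Bigr]+O(\lambda s).
\]
By \eqref{e:identities}, $\frac{33}{16}\zeta_0=(12\beta-u)/8$ belongs to $(0,u)$. The bracket is therefore positive for odd $x$. It is also positive for even $x\ge2m$, because $\theta>1/2$.

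\emph{Step 4: Comparison.} Steps 2 and 3 give $\min_a\mathcal R_a(x)=O(\lambda s)$ for all $x\ge2$. At the remaining states, $U(1)=1+O(\lambda)$ and, by \eqref{e:identities},
\[
\lambda+\alpha U(2)-U(0)=\lambda(1-3u-2\tau\gamma)+o(\lambda)=o(\lambda).
\]
Consequently, for some constants $\varepsilon_m\to0$, the functions $U+\varepsilon_m$ and $U-\varepsilon_m$ are a supersolution and a subsolution of \eqref{e:cost}. Thus $\|1-J_\lambda-U\|\to0$. Since $U(0)\to u$, we obtain $J_{\lambda_m}(0)\to1-u$. The two particular limits correspond to $\tau=1/9$ and $\tau=1/6$.
\end{proof}

The same dynamics give a counterexample for the unnormalized criterion.

\begin{corollary}\label{c:counter}
In the model \eqref{e:example}, put $\psi(x):=I_{\{x\ge2\}}$ and replace the rewards by
\[
f=0,\qquad r(x,a)=\sum_yp(y\mid x,a)\psi(y)-\psi(x),\qquad g_1=-2,\qquad g_2=2.
\]
Then $r(x,a)=0$ for $x\ge4$ and both players can always stop, but the game has no limit value.
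\end{corollary}

\begin{proof}
The value $J_\lambda$ in Theorem~\ref{t:counter} satisfies $J_\lambda=\lambda\psi+(1-\lambda)\max_aP_aJ_\lambda$ on $D^c$, where $P_aU(0):=U(2)$. Hence $\widetilde J_\lambda:=(J_\lambda-\psi)/(1-\lambda)$ vanishes on $D$ and satisfies
\[
\widetilde J_\lambda=\max_a\bigl[r(\cdot,a)+(1-\lambda)P_a\widetilde J_\lambda\bigr]\quad\text{on }D^c.
\]
For $\lambda\le1/2$, we have $|\widetilde J_\lambda|\le2$, so $\widetilde J_\lambda$ is the value of the new game. By Theorem~\ref{t:counter}, $\widetilde J_\lambda(0)=J_\lambda(0)/(1-\lambda)$ does not converge.
\end{proof}

\begin{remark}
In the coordinates $(\lfloor x/2\rfloor,\ x\bmod2)$, the model \eqref{e:example} is a controlled quasi-birth--death process with two phases. Theorem~\ref{t:main} therefore does not extend to that class either.
\end{remark}

\section{A birth--death game without a uniform value}\label{s:uniform}

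We finally show that the limit in Theorem~\ref{t:main} need not be a uniform value, and that truncating the queue can give the wrong limit.

Take $D=\{0\}$, $c=1$, $r=0$, and $f(x)=I_{\{x\ge2\}}$, with no stopping. At $x\ge2$, the queue moves up or down by one, each with probability $1/2$. At state $1$, each player chooses an action in $\{0,1\}$. The queue stays at $1$ if both choose $0$, moves to $0$ if both choose $1$, and moves to $2$ otherwise. The game at state $1$ is of the type introduced by Everett \cite{Everett}. Assumptions~\ref{a:queue} and~\ref{a:bounded} hold with $N=2$ and $K=1$.

\begin{theorem}\label{t:uniform}
This game has the following properties.
\begin{itemize}
\item[(a)] $\lim_{\lambda\downarrow0}J_\lambda(1)=2-\sqrt2$.
\item[(b)] For every strategy $s^1$, there is a strategy $s^2$ such that $\lim_{\lambda\downarrow0}J_\lambda(1,s^1,s^2)=0$. Hence there is no uniform value at state $1$.
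\item[(c)] Let $L\ge3$. If upward jumps from $L$ are replaced by staying at $L$, the limit value at state $1$ is $0$. If the game instead ends at $L$ with terminal reward $1$, that limit is $1$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\alpha:=1-\lambda$, $v:=J_\lambda(1)\in(0,1)$, and $d:=J_\lambda(2)-v$. Let $\sigma$ be the passage time from $2$ to $1$, and put $\theta:=E[\alpha^\sigma]$.

(a) We have $\alpha(\theta+\theta^{-1})/2=1$, so $1-\theta\sim\sqrt{2\lambda}$. Decomposing at $\sigma$ gives
\begin{equation}\label{e:excursion}
d=(1-v)(1-\theta)>0.
\end{equation}
The Shapley equation at state $1$ is
\[
v=\alpha\val\begin{pmatrix}v&v+d\\v+d&0\end{pmatrix}=\alpha\Bigl(v+\frac{d^2}{v+2d}\Bigr),
\]
or equivalently
\begin{equation}\label{e:balance}
\lambda v(v+2d)=\alpha d^2.
\end{equation}
By \eqref{e:excursion} and \eqref{e:balance}, every accumulation point $v_0\in[0,1]$ of $v$ satisfies $v_0^2=2(1-v_0)^2$. Thus $v_0=2-\sqrt2$.

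(b) Fix $s^1$. When $X_t=1$, let $\rho_t$ be the conditional probability, given the history, that player 1 chooses action $1$. Put $\rho_t:=0$ at other states and after failure. Let player 2 independently choose action $1$ with the same probability $\rho_t$. Failure occurs at most once, so $\sum_tE[\rho_t^2]\le1$. The probability of a move from $1$ to $2$ at time $t$ is at most $2E[\rho_t]$. The excursion that follows contributes $\alpha^{t+1}(1-\theta)$ in expectation. By the Cauchy--Schwarz inequality, for every $n$,
\[
0\le J_\lambda(1,s^1,s^2)\le2(1-\theta)\sum_t\alpha^tE[\rho_t]
\le2(1-\theta)\Bigl[n+\lambda^{-1/2}\Bigl(\sum_{t\ge n}E[\rho_t^2]\Bigr)^{1/2}\Bigr].
\]
Letting $\lambda\downarrow0$ and then $n\to\infty$ shows that the payoff tends to zero. A uniform value would thus be at most zero, contradicting (a).

(c) Relations \eqref{e:excursion} and \eqref{e:balance} hold in both truncated games, with $\sigma:=\infty$ if the game ends at $L$ first. In the first game, $E[\sigma]<\infty$ and $d\le\lambda E[\sigma]$. By \eqref{e:balance}, $v^2\le d^2/\lambda\to0$. In the second game, the walk from $2$ reaches $L$ before $1$ with probability $1/(L-1)$, so $d\ge(1-v)/(L-1)$. Since \eqref{e:balance} forces $d\to0$, we obtain $v\to1$.
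\end{proof}

\begin{remark}
For each fixed $\lambda$, $J_\lambda(x)\to1$ as $x\to\infty$ in this game. The terminal reward in (c) is therefore the natural one for a truncation by a common termination payment, as used in \cite[Section 6]{FG}. Nevertheless, both truncations give the wrong limit for every $L$. The finite system \eqref{e:finite} avoids this error because its boundary condition links the value to its increment in a way that depends on $\lambda$.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{AHS} E. Altman, A. Hordijk, and F. M. Spieksma. Contraction conditions for average and $\alpha$-discount optimality in countable state Markov games with unbounded rewards. \emph{Math. Oper. Res.} 22 (1997), 588--618.

\bibitem{BS} G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.} 4 (1991), 271--283.

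\bibitem{BK} T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. \emph{Math. Oper. Res.} 1 (1976), 197--208.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BGV} J. Bolte, S. Gaubert, and G. Vigeral. Definable zero-sum stochastic games. \emph{Math. Oper. Res.} 40 (2015), 171--191.

\bibitem{BBE} T. Br\'azdil, V. Bro\v{z}ek, and K. Etessami. One-counter stochastic games. arXiv:1009.5636, 2010.

\bibitem{BBEK} T. Br\'azdil, V. Bro\v{z}ek, K. Etessami, and A. Ku\v{c}era. Approximating the termination value of one-counter MDPs and stochastic games. arXiv:1104.4978, 2011.

\bibitem{CLR} G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.} 44 (2000), 884--888.

\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

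\bibitem{vdDM} L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. \emph{Israel J. Math.} 85 (1994), 19--56.

\bibitem{Everett} H. Everett. Recursive games. In \emph{Contributions to the Theory of Games III}, 47--78. Princeton University Press, 1957.

\bibitem{FG} G. Feng and X. Guo. Discrete-time zero-sum Markov games with control, stopping, and state-dependent discounting. arXiv:2611.10396, 2026.

\bibitem{GR} M. K. Ghosh and K. S. Mallikarjuna Rao. Zero-sum stochastic games with stopping and control. \emph{Oper. Res. Lett.} 35 (2007), 799--804.

\bibitem{LV} X. Li and X. Venel. Recursive games: uniform value, Tauberian theorem and the Mertens conjecture. \emph{Internat. J. Game Theory} 45 (2016), 155--189.

\bibitem{MN} J.-F. Mertens and A. Neyman. Stochastic games. \emph{Internat. J. Game Theory} 10 (1981), 53--66.

\bibitem{PS} C. Pal and S. Saha. Continuous-time zero-sum stochastic game with stopping and control. arXiv:2006.01420, 2020.

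\bibitem{Renault} J. Renault. Uniform value in dynamic programming. \emph{J. Eur. Math. Soc.} 13 (2011), 309--330.

\bibitem{Sennott} L. I. Sennott. Zero-sum stochastic games with unbounded costs: discounted and average cost cases. \emph{Z. Oper. Res.} 39 (1994), 209--225.

\bibitem{Shapley} L. S. Shapley. Stochastic games. \emph{Proc. Natl. Acad. Sci. USA} 39 (1953), 1095--1100.

\bibitem{SV} S. Sorin and G. Vigeral. Reversibility and oscillations in zero-sum discounted stochastic games. \emph{J. Dyn. Games} 2 (2015), 103--115.

\bibitem{Vigeral} G. Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. \emph{Dyn. Games Appl.} 3 (2013), 172--186.

\bibitem{Ziliotto} B. Ziliotto. Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture $\operatorname{maxmin}=\lim v_n$. \emph{Ann. Probab.} 44 (2016), 1107--1133.

\end{thebibliography}

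\end{document}
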